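# The data rate of sampled-data control for an unknown qubit: a log\* law under depolarizing decoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, how much measurement information is needed to protect one unknown qubit from depolarizing decoherence. The controller has ideal, instantaneous collective operations, an arbitrarily short sampling period, and any number of equally noisy auxiliary qubits that start maximally mixed. The local Hamiltonians and coupling strengths have bounded time-varying uncertainties.

Let $\Gamma$ be the largest coupling strength, $\tau\ge1/\Gamma$ the holding time, and $p_0\le\bar p<1/3$ the probability of failure. For large $\Gamma\tau/p_0$, the least entropy rate of the sampled data is
$$\Theta\big(\Gamma\log^*(\Gamma\tau/p_0)\big),$$
where $\log^*$ is the iterated logarithm. Thus no finite data rate suffices for all holding times, although the required rate grows more slowly than any fixed composition of logarithms. The upper bound uses nested sampling periods. The lower bound applies to every encoding and to the entropy removed by arbitrary quantum instruments. Both hold for any independent, unital and irreducible Markovian decoherence of $N$-level systems.

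## Nomenclature

| Symbol | Meaning |
|---|---|
| $n$, $N$ | number of sites, number of levels per site |
| $\Gamma$ | largest admissible coupling strength |
| $\tau$, $T$ | holding time, sampling period |
| $p_0$ | probability of failure |
| $S$, $\mathsf H$ | von Neumann and Shannon entropy, in nats |
| $\overline{\mathrm{tr}}$ | normalized trace $N^{-n}\mathrm{tr}$ |
| $\Vert A\Vert$ | operator norm |
| $\Vert A\Vert_1$, $\Vert A\Vert_2$ | Schatten norms defined with $\overline{\mathrm{tr}}$ |
| $\mathrm{tow}(j)$ | $\mathrm{tow}(0)=1$, $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$ |
| $\log^*x$ | least $j$ with $\mathrm{tow}(j)\ge x$ |

## I. Introduction

A controller that protects a quantum system from its environment must dispose of the entropy that the environment supplies. Measurement followed by feedback is the usual means, which raises the question of how little measurement is enough.

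Dong, Petersen and Rabitz [1], building on sliding mode design [2], studied this question for a qubit with uncertain Hamiltonian and coupling strength. They gave sampling periods that keep the fidelity with a known state, the coherence or the purity above a prescribed level. They also proposed quantum error correction and higher-dimensional systems as further directions. Their periods do not depend on how long the loop runs. Error correction is more demanding, because the state to be protected is unknown. We ask whether a fixed measurement budget per unit time is still sufficient.

In classical control, data-rate theorems express such a budget as an information rate. For linear plants they give a finite rate that suffices for all time [3], [4]. For quantum error correction, the entropy of the measurement record also determines the Landauer cost of erasing that record [5]. We use this entropy as the cost.

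Several related limits are known. Without entropy removal, $n$ depolarized qubits retain information for a time of order at most $\log n$ [6], [7]. Other noise classes and unitary storage capacities are treated in [8], [9]. With a fixed amount of noise per discrete step, the number of qubits must grow at least logarithmically with the duration [10]. Related bounds on spacetime overhead and on registers supplied with fresh qubits appear in [11], [12]. These results do not determine the entropy rate when control can be arbitrarily fast. The dissipation needed to maintain a given state or a given information density is studied in [13], [14]. Czartowski and Binder [15] analyze the entropy of syndrome records, and note that their results do not give a complete relation between cost and logical error rate.

We determine the order of this relation for one logical qubit, under ideal control and independent unital irreducible decoherence. Measuring the syndrome of a good code at a fixed period gives a rate $O(\Gamma\log(\Gamma\tau/p_0))$. We reduce the logarithm to $\log^*$ and prove that this order is optimal. To our knowledge, it was not previously known whether the optimal rate is bounded.

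The design uses standard stabilizer codes [16] and randomized pulses [17]. The lower bound uses influences of operators [18], the principle that variables of small influence act only collectively [19], and a choice of scales borrowed from strong regularity arguments [20].

Section II formulates the problem. Section III presents the design and the results, which are proved in Section IV. Section V concludes.

## II. Control problem formulation

Consider a register of $n$ sites, each with $N\ge2$ levels, governed by
$$\dot\rho=-i\Big[H_u(t)+\sum_{i=1}^nH_i(t),\rho\Big]+\sum_{i=1}^n\gamma_i(t)\sum_{k=1}^r\mathfrak D[L_k^{(i)}]\rho, \tag{1}$$
where $\mathfrak D[L]\rho=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$. The operator $L_k^{(i)}$ is $L_k$ acting on site $i$, normalized so that $\|L_k\|\le1$.

The Hamiltonian $H_i(t)$ acts on site $i$ and includes both its free part and its uncertainty. The uncertainties are arbitrary measurable functions of time satisfying
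$$\|H_i(t)\|\le h,\qquad|\gamma_i(t)-\gamma_0|\le\gamma\le\gamma_0 .$$
Put $\Gamma=\gamma_0+\gamma>0$. Two assumptions are made throughout.

- **(A1) Unitality:** $\sum_kL_kL_k^\dagger=\sum_kL_k^\dagger L_k$.
- **(A2) Irreducibility:** the $L_k$ have no common invariant subspace other than $0$ and $\mathbf C^N$.

The depolarizing case of [1] has $N=2$ and $\{L_k\}=\{\sigma_x,\sigma_y,\sigma_z\}$, and satisfies both assumptions. Amplitude damping and pure phase damping are not covered.

Initially, an unknown state $|\psi\rangle\in\mathbf C^2$ occupies the first two levels of site 1. All other sites are maximally mixed, so any auxiliary purity has to be produced by the controller.

**Definition 1.** A *sampled-data controller* chooses $n$ and a period $T$ dividing $\tau$. It has a finite random seed $\xi$, on which the uncertainties do not depend. At each instant $0,T,\dots,\tau$ it makes one projective measurement of the register, possibly trivial, preceded and followed by instantaneous unitaries. Between instants it applies a bounded Hamiltonian $H_u(t)$. All choices may depend on $\xi$ and on the outcomes already obtained. The complete record is denoted by $Y$.

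**Definition 2.** The controller has the *required robustness* if, for every $|\psi\rangle$ and every admissible uncertainty, the final state of site 1, averaged over $\xi$ and $Y$, belongs to the sliding mode domain
$$\mathcal D_\psi=\{\rho:\langle\psi|\rho|\psi\rangle\ge1-p_0\}.$$

**Definition 3.** The *data rate* of a controller is the supremum of $\mathsf H(Y\mid\xi)/\tau$ over admissible uncertainties, evaluated with a maximally mixed input qubit. Its infimum over controllers with the required robustness is denoted by $R(\tau,p_0)$.

*Remark 1.* The controller has a perfect classical memory but no quantum memory outside the register. The range of interest is $p_0<1/3$. Indeed, measuring a random Pauli observable at time 0 and preparing the observed eigenstate at time $\tau$ achieves $p_0=1/3$ with at most $\ln(2N)$ nats in total.

## III. Main methods and results

**Theorem 1.** *Assume (A1) and (A2), and fix $0<\bar p<1/3$. There are positive constants $c$, $C$ and $x_0$, depending only on $\bar p$ and the $L_k$, such that*
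$$c\,\Gamma\log^*\frac{\Gamma\tau}{p_0}\;\le\;R(\tau,p_0)\;\le\;C\,\Gamma\log^*\frac{\Gamma\tau}{p_0}$$
*whenever $0<p_0\le\bar p$, $\Gamma\tau\ge1$ and $\Gamma\tau/p_0\ge x_0$.*

The constants do not depend on the Hamiltonian bound $h$. The next two subsections treat the two inequalities.

### A. Design with nested sampling periods

The idea is to let errors accumulate in a code, and to test for larger numbers of errors at higher frequencies. A very frequent test almost never raises an alarm, so its record has little entropy.

Set
$$B=\lceil800r\Gamma\tau\rceil,\qquad q=3+\log^*(B/p_0),\qquad n=40q. \tag{2}$$
Let $M$ be the least power of two with $M\ge Bq^2/p_0$, and define
$$m_j=\min\{\mathrm{tow}(j),M\},\qquad T_j=\frac{\tau}{Bm_j},\qquad 0\le j\le q .$$
Since $q\ge4$, we have $\mathrm{tow}(q)\ge q^2\,\mathrm{tow}(q-1)\ge Bq^2/p_0$, and hence $m_q=M$. The *level* of a multiple of $T_q$ is the least $j$ for which it is a multiple of $T_j$.

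Use a stabilizer code in which all errors on at most $2q$ sites have distinct syndromes. Let $\omega$ be the least weight of an error having the current syndrome. The control law is as follows.

1. At time 0, measure and reset the auxiliary sites, and encode.
2. At each later instant of level 0, measure the syndrome and undo a least-weight error with that syndrome.
3. At an instant of level $j\ge1$, measure with one common outcome for all syndromes having $\omega<q+j$, and a separate outcome for each remaining syndrome. The latter outcomes are *alarms*. After an alarm, correct as in step 2.
4. After the correction at time $\tau$, decode.

In addition, each short interval of free evolution is conjugated by an independent random Pauli operator.

**Theorem 2.** *For $\Gamma\tau\ge1$ and $0<p_0<1/3$, this design has the required robustness and satisfies*
$$\mathsf H(Y)\le C\,\Gamma\tau\log^*(\Gamma\tau/p_0)$$
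*for every admissible uncertainty. Here $C$ depends only on $N$ and $r$.*

*Remark 2.* The saving requires fast sampling: $T_q$ is of order $p_0/(\Gamma^2\tau q^2)$. The seed is used only to convert (1) into Pauli noise. It is unnecessary for depolarizing decoherence with a known Hamiltonian, which $H_u$ can cancel.

### B. The necessary entropy removal

For the lower bound we allow an arbitrary quantum instrument at each instant. This includes resets, imperfect measurements and interactions with ancillas that are then discarded.

Let $\rho_t$ be the state conditioned on the seed and the record, for a maximally mixed input qubit. The total entropy removed is
$$\Delta S=\sum_j\mathbf E\big[S(\rho_{jT^-})-S(\rho_{jT^+})\big].$$
For a projective measurement $\{\Pi_y\}$ with outcome probabilities $\pi_y$,
$$S(\rho)\le S\Big(\sum_y\Pi_y\rho\Pi_y\Big)=\mathsf H(\pi)+\sum_y\pi_yS(\rho_y).$$
By the chain rule, every controller in Definition 1 therefore satisfies
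$$\Delta S\le\mathsf H(Y\mid\xi). \tag{3}$$

**Theorem 3.** *Under the hypotheses of Theorem 1, consider any one admissible plant with $\gamma_i(t)\equiv\Gamma$, known to the controller. Suppose that a controller using arbitrary instruments returns every $|\psi\rangle$ to $\mathcal D_\psi$ at time $\tau$. Then, regardless of $n$ and $T$,*
$$\Delta S\ge c\,\Gamma\tau\log^*(\Gamma\tau/p_0).$$

Theorem 1 follows from Theorems 2 and 3 and (3).

The main step towards Theorem 3 concerns a single time. Let $V$ range over the $nr$ operators $L_k^{(i)}$. For a state $\rho>0$, put
$$G=(N^n\rho)^{1/2},\qquad J(\rho)=-\sum_V\mathrm{tr}\big((\mathfrak D[V]\rho)\ln\rho\big).$$
Then $\|G\|_2=1$, and $\Gamma J(\rho)$ is the rate at which decoherence produces entropy.

Call a triple of Hermitian operators $\Lambda_x,\Lambda_y,\Lambda_z$ a *decoder* if $\|\mathbf a\cdot\Lambda\|\le1$ for every unit vector $\mathbf a\in\mathbf R^3$. Given an extension $\tilde\rho$ of $\rho$ to a reference qubit, define
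$$\eta=\sum_\alpha\sum_V\|[\Lambda_\alpha,V]G\|_2^2,\qquad\chi=\sum_\alpha\mathrm{tr}\big(\tilde\rho\,(\sigma_\alpha^T\otimes\Lambda_\alpha)\big).$$
The number $\eta$ measures the rate at which decoherence damages the decoded qubit. The number $\chi\le3$ measures its correlation with the reference. A perfectly stored qubit has $\chi=3$, while the classical strategy in Remark 1 gives $\chi=1$.

**Proposition 4.** *For every $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$ and the $L_k$, with the following property. For every $n$, every $w\ge1$, and all $\rho$, $\tilde\rho$ and decoders as above,*
$$J(\rho)\le w\ \text{ and }\ \eta\le\frac1{\mathrm{tow}(\lceil C_\delta w\rceil)}\quad\Longrightarrow\quad\chi\le1+\delta .$$

The proof divides the sites into two groups. On a limited number of influential sites, bounded entropy production forces a decoder that tolerates one error to tolerate several. On the remaining sites, the relevant operators nearly commute. Together these facts force the three decoded observables to nearly commute, so they carry essentially classical information.

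Theorem 3 also restricts loops that, like those of [1], take one binary sample per period.

**Corollary 5.** *Under the hypotheses of Theorem 1, with $x_0$ enlarged if necessary, suppose that a robust controller has $n\le\Gamma\tau$. Suppose also that, after time 0, its only nontrivial measurements have two outcomes and occur at multiples of $T_s$. Then*
$$T_s\le\frac{2\ln2}{c\,\Gamma\log^*(\Gamma\tau/p_0)}.$$

Indeed, such a controller has $\Delta S\le n\ln N+(\tau/T_s)\ln2$, and for large $\Gamma\tau/p_0$ the first term is at most half the bound in Theorem 3. We do not claim that this bound on $T_s$ is sharp.

### C. Illustrative example

For a depolarized qubit, the design of [1] keeps the purity above $\bar P\in(1/2,1)$ with the period $T_d=-\ln(2\bar P-1)/(8\Gamma)$. It produces at most $\ln2$ nats per period, however long it runs. By Theorem 1, no such constant rate preserves an unknown state for all holding times.

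The growth is nevertheless extremely slow. Here $r=3$ and $B=\lceil2400\Gamma\tau\rceil$. Whenever $B/p_0\le2^{65536}$, the design (2) has $q\le8$ and uses at most 320 qubits. These constants have not been optimized.

## IV. Proof of the main results

Write $\mathbf C^N$ as a tensor product of spaces of prime dimension. Tensor products of their generalized Pauli matrices form an orthonormal unitary basis of single-site operators. This basis is indexed by an abelian group of order $N^2$, and multiplication adds indices up to a phase. A *string* $P$ is a tensor product of such operators over the sites. Its *weight* $|P|$ is the number of sites with $P_i\ne I$.

### A. Proof of Theorem 2

*The code.* For a prime $p$, choose uniformly an isotropic subspace of dimension $n-1$ in the symplectic space $\mathbf F_p^{2n}$. A fixed nonzero vector lies in its symplectic dual with probability
$$\frac{p^{n+1}-1}{p^{2n}-1}\le p^{1-n}.$$
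The number of vectors of weight at most $4q$ is at most
$$\binom{40q}{4q}p^{8q}\le(10e)^{4q}p^{8q}\le p^{28q}.$$
Since $p^{28q+1-40q}<1$, some choice has no nonzero vector of weight at most $4q$ in its dual. Take the tensor product of the corresponding stabilizer codes over the prime factors of $N$, with multiplicity. The resulting code has dimension $N$, and all strings of weight at most $2q$ have distinct syndromes.

*Reduction to independent faults.* Set $H_u=0$, and choose $T$ dividing $T_q$ with $h^2T\le r\Gamma$. Apply a fresh uniformly random string at the start of each interval of length $T$, and its inverse at the end. After averaging over the seed, the evolution consists of Pauli errors that are independent across sites and intervals. Call a nonidentity error on one site in one interval a *fault*.

At a given site, the probability of no fault is at least $|\mathrm{tr}K_0/N|^2$, where $K_0$ is the no-jump propagator. Let $U$ be the propagator of $H_i(t)$ alone. Duhamel's formula gives $\|K_0-U\|\le r\Gamma T/2$ and $\|U-I\|\le hT$. The latter implies $\mathrm{Re}\,\mathrm{tr}\,U/N\ge1-h^2T^2/2$. Hence the fault probability is at most
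$$r\Gamma T+h^2T^2\le2r\Gamma T .$$
The fault probabilities in one interval of length $T_j$ thus sum to at most $\mu/m_j$, where
$$\mu=2r\Gamma nT_0\le q/10 .$$
Given the faults, the syndrome is always definite, and steps 2 and 3 measure it without disturbing the state.

*Robustness.* A fault increases $\omega$ by at most one. Immediately after any multiple of $T_j$, the control law ensures
$$\omega\le q+j-1. \tag{4}$$
Suppose that each of the $BM$ intervals of length $T_q$ contains at most one fault. By (4) and induction, the accumulated error has weight at most $2q$ at every measurement, so every correction is exact. The supposition fails with probability at most
$$BM(\mu/M)^2/2\le Bq^2/M\le p_0 .$$

*Entropy.* Fix one of the $B$ base intervals of length $T_0$. An alarm of level $j$ occurs strictly inside one of its $m_{j-1}$ subintervals of length $T_{j-1}$. By (4), two faults must have occurred since the later of the start of that subinterval and the preceding alarm. Distinct alarms therefore give distinct pairs of faults. An alarm also requires at least $q$ faults in the base interval.

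Summing over the pair and over $q-2$ further faults, the expected number of level-$j$ alarms is at most
$$m_{j-1}\cdot\frac12\Big(\frac{\mu}{m_{j-1}}\Big)^2\cdot\frac{\mu^{q-2}}{(q-2)!}\le\frac{q^23^{-q}}{m_{j-1}}. \tag{5}$$
Here we used $q!\ge(q/e)^q$. This estimate concerns only the syndrome, so it also holds after a logical failure.

Describe each alarm by a continuation bit, its level, its time and its syndrome. Its time takes $\log_2m_j\le m_{j-1}$ bits, and the rest takes $O(q)$ bits. By (5), the alarms in a base interval have expected description length $O(q^43^{-q})=O(1)$. A terminating bit and the final syndrome take $O(q)$ bits, as does the measurement at time 0.

This is a prefix code for $Y$, so
$$\mathsf H(Y)=O(Bq)=O\big(\Gamma\tau\log^*(\Gamma\tau/p_0)\big).\qquad\blacksquare$$

### B. Proof of Proposition 4

For an operator $A=\sum_Pa_PP$, define its influences by
$$\mathrm{Inf}_i(A)=\sum_{P:P_i\ne I}|a_P|^2,\qquad\mathrm{Inf}(A)=\sum_i\mathrm{Inf}_i(A)=\sum_P|P|\,|a_P|^2 .$$
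Its *degree* is the largest weight in the expansion. Deleting all strings of weight greater than $D$ changes $A$ by at most $(\mathrm{Inf}(A)/D)^{1/2}$ in $\|\cdot\|_2$.

By (A2) and Burnside's theorem, products of the $L_k$ span all $N\times N$ matrices. Hence there is an integer $b\ge1$, depending only on the $L_k$, with two properties.

- Each single-site Pauli operator is a linear combination of products of at most $b$ of the $L_k$, with absolute coefficient sum at most $b$.
- For all $n$ and $A$,
$$\mathrm{Inf}(A)\le b\sum_V\|[V,A]\|_2^2. \tag{6}$$

For (6), note that the single-site form $\sum_k\|[L_k,\cdot\,]\|_2^2$ vanishes only on scalars, so it is positive definite on traceless matrices. Expand in strings on the other sites and sum over $i$.

We need three lemmas. The first shows that one further jump costs at most one exponential in accuracy.

**Lemma 6.** *Let $J(\rho)\le w$ with $w\ge1$, and put $f(x)=4xe^{32wx^2}$.*

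*(a) $\sum_V\|[V,G]\|_2^2\le w$.*

*(b) If $x\ge1$, $\|X\|\le2$ and $\|XG\|_2\le1/f(x)$, then $\|XVG\|_2\le1/x$ for every $V$.*

*Proof.* Work in an eigenbasis of $\rho$, with eigenvalues $\lambda_k$. By (A1), $\sum_{V,k,l}|V_{lk}|^2(\lambda_l-\lambda_k)=0$. Therefore
$$J(\rho)=\sum_{V,k,l}|V_{lk}|^2\lambda_k\,\phi(\lambda_l/\lambda_k),\qquad\phi(y)=y-1-\ln y. \tag{7}$$
The inequality $\phi(y)\ge(1-\sqrt y)^2$ proves (a).

For (b), let $u=32wx^2$ and $\kappa=e^{2u+2}$, and define
$$W=\int_0^\infty\kappa Ge^{-s\kappa G^2}\,V\,Ge^{-sG^2}\,ds .$$
We have $\int_0^\infty\kappa^2G^2e^{-2s\kappa G^2}ds=\frac\kappa2I$ and $\int_0^\infty G^2e^{-2sG^2}ds=\frac12I$. The Cauchy–Schwarz inequality gives $\|W\|\le\sqrt\kappa/2\le2e^u$.

Evaluating the integral shows that $Z=VG-GW$ has entries
$$Z_{lk}=\frac{(VG)_{lk}}{1+\kappa\lambda_l/\lambda_k}.$$
The entries with $\lambda_l/\lambda_k\ge\kappa^{-1/2}$ contribute at most $1/\kappa$ to $\|Z\|_2^2$. For all other entries $\phi(\lambda_l/\lambda_k)\ge u$, so by (7) they contribute at most $w/u$. Thus $\|Z\|_2^2\le2w/u$, and
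$$\|XVG\|_2\le\|XG\|_2\|W\|+\|X\|\,\|Z\|_2\le\frac{2e^u}{f(x)}+2\sqrt{\frac{2w}u}=\frac1x.\qquad\blacksquare$$

The second lemma shows that an operator of low degree and small influences nearly commutes with any operator of bounded total influence.

**Lemma 7.** *Let $A$ have degree at most $D$, with $\|A\|_2\le1$ and $\mathrm{Inf}_i(A)\le\iota$ for all $i$. If $\mathrm{Inf}(F)\le v$, then*
$$\|[A,F]\|_1\le2\sqrt{v/D}+2(2N^2)^D\sqrt{\iota v}.$$

*Proof.* By Hölder's inequality, truncating $F$ to degree $D$ costs at most the first term. So assume that $A=\sum a_PP$ and $F=\sum c_QQ$ both have degree at most $D$.

Given $P$ and $Q$, remove from both the sites at which $P_iQ_i$ is a scalar, leaving strings $P'$ and $Q'$. The removed factors are mutually inverse up to a phase, so $[P,Q]$ equals $[P',Q']$ up to a phase. This commutator vanishes unless the supports of $P'$ and $Q'$ meet. It is a multiple, of modulus at most 2, of the string $R\propto P'Q'$, whose support is the union of those two supports.

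Let $\mathsf a(P')$ be the sum of $|a_P|^2$ over all $P$ that agree with $P'$ on its support. Define $\mathsf c(Q')$ in the same way from the $c_Q$. For fixed $(P',Q')$, the removed part of $P$ determines that of $Q$, and conversely. By Cauchy–Schwarz, the total coefficient of $[P',Q']$ has squared modulus at most $\mathsf a(P')\mathsf c(Q')$.

A given $R$ has weight at most $2D$, so it arises from at most $N^{4D}$ pairs $(P',Q')$. Consequently
$$\|[A,F]\|_2^2\le4N^{4D}\sum_i\Big(\sum_{P':P'_i\ne I}\mathsf a(P')\Big)\Big(\sum_{Q':Q'_i\ne I}\mathsf c(Q')\Big).$$
A string of weight at most $D$ has at most $2^D$ restrictions. The right side is therefore at most
$$4N^{4D}4^D\sum_i\mathrm{Inf}_i(A)\,\mathrm{Inf}_i(F)\le4(2N^2)^{2D}\iota v .$$
Finally, $\|\cdot\|_1\le\|\cdot\|_2$ for the normalized trace. $\blacksquare$

The third lemma combines these two estimates.

**Lemma 8.** *For $0<\epsilon<1$ there is a constant $C$, depending only on $\epsilon$ and the $L_k$, with the following property. If $w\ge1$, $J(\rho)\le w$ and $\eta\le1/\mathrm{tow}(\lceil Cw\rceil)$, then*
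$$\|[\Lambda_\alpha,A]G\|_1\le12\epsilon$$
*for every $\alpha$ and every $A\in\{G,\Lambda_xG,\Lambda_yG,\Lambda_zG\}$.*

*Proof.* Put $v=4bw$. We have $[V,\Lambda_\beta G]=[V,\Lambda_\beta]G+\Lambda_\beta[V,G]$. Hence (6), Lemma 6(a) and $\eta\le1$ show that each of the four operators satisfies
$$\|A\|_2\le1,\qquad\mathrm{Inf}(A)\le v .$$
Fix $A$ and write $\Lambda=\Lambda_\alpha$.

*Step 1: choice of scales.* Let $d=\lceil v/\epsilon^2\rceil$ and $n_0=d$, and define recursively
$$s_k=N^{2n_k},\qquad D_k=s_k^2d,\qquad n_{k+1}=\big(s_k\,d\,(2N^2)^{D_k}\big)^2 .$$
Set $x=s_d\,b^{d+1}d/\epsilon$, so that $x\ge w$.

Since $d\le n_k$, each step of the recursion increases $\log^*$ by at most a constant. The same is true of $f$ on arguments $y\ge w$, where $f(y)\le4ye^{32y^3}$. Thus the iterate $f^{\circ bd}$ satisfies
$$\log^*f^{\circ bd}(x)=O(d)=O(w).$$
We can therefore choose $C$ so that the hypothesis implies
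$$\sqrt\eta\le1/f^{\circ bd}(x). \tag{8}$$

*Step 2: errors of low weight.* For a product of $\ell\le bd$ jump operators,
$$[\Lambda,V_1\cdots V_\ell]G=\sum_jV_1\cdots V_{j-1}[\Lambda,V_j]V_{j+1}\cdots V_\ell\,G .$$
Start from $\|[\Lambda,V_j]G\|_2\le\sqrt\eta$, and apply Lemma 6(b) successively to $X=[\Lambda,V_j]$, to $X=[\Lambda,V_j]V_{j+1}$, and so on. All these operators have norm at most 2. By (8) and $f(y)\ge y$, each summand has $\|\cdot\|_2$-norm at most $1/x$.

A string of weight at most $d$ is a combination of such products with absolute coefficient sum at most $b^d$. Hence
$$\|[\Lambda,P]G\|_2\le\frac{b^d\cdot bd}{x}=\frac{\epsilon}{s_d}\qquad\text{whenever }|P|\le d. \tag{9}$$
This is an approximate form of the error-correction conditions of [21].

*Step 3: separation of the sites.* Number the sites in decreasing order of $\mathrm{Inf}_i(A)$, so that $\mathrm{Inf}_i(A)\le v/i$. Among the $d$ disjoint, possibly empty blocks
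$$\{i:n_k<i\le n_{k+1}\},\qquad0\le k<d,$$
one has total influence at most $v/d\le\epsilon^2$. Fix such a $k$.

Delete from $A$ all strings that meet this block or have weight greater than $d$. The remaining operator $A'$ satisfies $\|A-A'\|_2\le\sqrt2\,\epsilon$ and has the form
$$A'=\sum_PP\,A_P .$$
The sum has at most $s_k$ terms. Each $P$ is supported on the first $n_k$ sites and has weight at most $d$. Each $A_P$ is supported on the sites beyond $n_{k+1}$. It has degree at most $d$, satisfies $\|A_P\|_2\le1$, and has all influences at most $v/n_{k+1}$.

Lemma 7 with $D=D_k$ now gives, for $F\in\{G,\Lambda G\}$,
$$\|[A_P,F]\|_1\le\frac{2\epsilon}{s_k}+\frac{2v}{s_kd}\le\frac{4\epsilon}{s_k}. \tag{10}$$

*Step 4: conclusion.* We have the identity
$$[\Lambda,PA_P]G=\Lambda P\,[A_P,G]+[\Lambda,P]G\,A_P-P\,[A_P,\Lambda G].$$
Sum over $P$ and use (9), (10) and Hölder's inequality. This gives $\|[\Lambda,A']G\|_1\le9\epsilon$. Also,
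$$\|[\Lambda,A-A']G\|_1\le2\|A-A'\|_2\le3\epsilon.\qquad\blacksquare$$

*Proof of Proposition 4.* Apply Lemma 8 with an $\epsilon$ to be chosen below. The case $A=G$ gives
$$\|[\Lambda_\alpha,G]\|_2^2=2\,\overline{\mathrm{tr}}\big(\Lambda_\alpha[\Lambda_\alpha,G]G\big)\le24\epsilon .$$
Moreover,
$$[\Lambda_\alpha,\Lambda_\beta]G^2=[\Lambda_\alpha,\Lambda_\beta G]G-\Lambda_\beta[\Lambda_\alpha,G]G$$
has $\|\cdot\|_1$-norm at most $24\epsilon$. Since $\|[\Lambda_\alpha,\Lambda_\beta]\|\le2$, we obtain, with $\zeta=\sqrt{48\epsilon}$,
$$\|[\Lambda_\alpha,G]\|_2\le\zeta,\qquad\|[\Lambda_\alpha,\Lambda_\beta]G\|_2\le\zeta. \tag{11}$$

Write $\langle X\rangle=\mathrm{tr}(\rho X)=\overline{\mathrm{tr}}(GXG)$ and $\Xi=\sum_\alpha\Lambda_\alpha^2$. If $X_1$ and $X_2$ are products of at most $2m$ of the $\Lambda_\alpha$, then (11) implies
$$|\langle X_1[\Lambda_\alpha,\Lambda_\beta]X_2\rangle|\le\|[\Lambda_\alpha,\Lambda_\beta]GX_2\|_2+2\|[X_2,G]\|_2\le(1+4m)\zeta .$$

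For commuting variables, the average of $(\mathbf a\cdot\Lambda)^{2m}$ over the unit sphere equals $\Xi^m/(2m+1)$. In general, the difference between these expressions is therefore a linear combination of terms $X_1[\Lambda_\alpha,\Lambda_\beta]X_2$, with coefficients depending only on $m$. Using $\|\mathbf a\cdot\Lambda\|\le1$ and Jensen's inequality, we get
$$\langle\Xi\rangle^m\le\langle\Xi^m\rangle\le2m+1+O_m(\zeta).$$

Finally,
$$\Big(\sum_\alpha\sigma_\alpha^T\otimes\Lambda_\alpha\Big)^2=I\otimes\Xi+\sum_{\alpha<\beta}\sigma_\alpha^T\sigma_\beta^T\otimes[\Lambda_\alpha,\Lambda_\beta].$$
Take the expectation in $\tilde\rho$. By Cauchy–Schwarz and (11),
$$\chi^2\le\big(2m+1+O_m(\zeta)\big)^{1/m}+3\zeta .$$
Choose $m$ large and then $\epsilon$ small, both depending only on $\delta$. The right side is then at most $(1+\delta)^2$. $\blacksquare$

### C. Proof of Theorem 3

Let the input qubit be maximally entangled with a noiseless reference. Write $\tilde\rho_t$ for the conditional joint state, whose marginal is $\rho_t$. We will find a time and a record at which $J$ and $\eta$ are small but $\chi$ is large.

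First, $\rho_t>0$ strictly between sampling instants. Suppose that $|\varphi\rangle$ is in its kernel, and take a nonzero $|\varphi_0\rangle$ in the support just after the preceding instant. Every term in the jump expansion of $\langle\varphi|\rho_t|\varphi\rangle$ must vanish. Let all jump times tend to that instant. By continuity,
$$\langle\varphi|KV_1\cdots V_\ell|\varphi_0\rangle=0$$
for every product of jump operators, where $K$ is the invertible no-jump propagator. These products span all operators, so $|\varphi\rangle=0$.

*Entropy production.* Between instants, $\frac d{dt}S(\rho_t)=\Gamma J(\rho_t)$, which is nonnegative by (7). The initial entropy is at least $(n-1)\ln N$, and the final entropy is at most $n\ln N$. Hence
$$\Gamma\int_0^\tau\mathbf E\,J(\rho_t)\,dt\le\Delta S+\ln N. \tag{12}$$

*Damage to the decoded qubit.* Regard $\sigma_\alpha$ as a final observable on site 1, extended by zero outside its first two levels. Given the seed and the record up to time $t$, let $\Lambda_\alpha(t)$ be its image under the adjoint of the remaining evolution, summed over future outcomes. This map is unital and completely positive, so the $\Lambda_\alpha(t)$ form a decoder.

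Between instants, the Hamiltonian terms cancel in the derivative of $\mathrm{tr}(\rho_t\Lambda_\alpha^2)$. Lindblad's identity [22],
$$\mathfrak D[V]^*(\Lambda^2)-\{\mathfrak D[V]^*\Lambda,\Lambda\}=[\Lambda,V]^\dagger[\Lambda,V],$$
then gives
$$\frac d{dt}\sum_\alpha\mathrm{tr}\big(\rho_t\Lambda_\alpha(t)^2\big)=\Gamma\eta_t .$$

At an instrument $\{\Phi_y\}$ we have $\Lambda^-=\sum_y\Phi_y^*(\Lambda_y^+)$. The Kadison–Schwarz inequality gives $(\Lambda^-)^2\le\sum_y\Phi_y^*\big((\Lambda_y^+)^2\big)$. Thus $\mathbf E\,\mathrm{tr}(\rho\Lambda_\alpha^2)$ does not decrease at sampling instants either.

This quantity ends at a value at most 1. It starts at a value at least $(1-2p_0)^2$. To see this, use the two eigenstates of $\sigma_\alpha$ as inputs. Their final expectations of $\sigma_\alpha$ have the correct signs and modulus at least $1-2p_0$, and Jensen's inequality gives the claim. It follows that
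$$\Gamma\int_0^\tau\mathbf E\,\eta_t\,dt\le3\big(1-(1-2p_0)^2\big)\le12p_0. \tag{13}$$

*Correlation with the reference.* By construction, $\mathbf E\chi_t$ does not depend on $t$. The same six input states give
$$\mathbf E\chi_t\ge3(1-2p_0)\ge1+2\delta,\qquad\delta:=1-3\bar p>0 .$$

Now choose $t$ uniformly in $[0,\tau]$, together with a random seed and record. Since $\chi_t\le3$, the event $\chi_t>1+\delta$ has probability at least $\delta/2$. By (12), (13) and Markov's inequality, each of the bounds
$$J(\rho_t)\le w:=\max\Big\{1,\frac{8(\Delta S+\ln N)}{\delta\Gamma\tau}\Big\},\qquad\eta_t\le\frac{96p_0}{\delta\Gamma\tau}$$
fails with probability at most $\delta/8$. All three conditions therefore hold together for some seed, some record and some time between sampling instants.

Proposition 4 forces
$$\mathrm{tow}(\lceil C_\delta w\rceil)>\frac{\delta\Gamma\tau}{96p_0}.$$
For large $\Gamma\tau/p_0$, this yields $C_\delta w\ge\log^*(\Gamma\tau/p_0)-2$, and in particular $w>1$. Hence
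$$\Delta S\ge\frac{\delta\,\Gamma\tau}{8C_\delta}\Big(\log^*\frac{\Gamma\tau}{p_0}-2\Big)-\ln N .$$
Since $\Gamma\tau\ge1$, the theorem follows with $c=\delta/(16C_\delta)$ and $x_0$ sufficiently large. $\blacksquare$

## V. Conclusions

With ideal control and independent unital irreducible decoherence, the optimal data rate for holding an unknown qubit has order $\Gamma\log^*(\Gamma\tau/p_0)$. This holds for $\Gamma\tau\ge1$, large $\Gamma\tau/p_0$, and failure probabilities bounded away from the classical value $1/3$. Nested sampling periods attain this order despite bounded uncertainties in the local Hamiltonians and coupling strengths. No encoding, number of equally noisy auxiliary systems or choice of instruments can reduce the entropy removal below it. The leading constant, the effect of a bounded control speed and a classification of reducible decoherence are not determined here.
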